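# Recovering a four-dimensional Gaussian distribution from its minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=(X_1,X_2,X_3,X_4)\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular. We prove that the distribution of $\min_iX_i$ always determines $\Sigma$ up to permutation. Restrepo, Marin and Solano proved this for three variables under the assumption $\Sigma^{-1}\mathbf 1>0$. Our proof shows that a tetrahedron, wherever the origin lies, is determined up to an orthogonal map by the distribution of its support function.

## 1. Introduction

We write $X\sim\mathcal N(0,\Sigma)$ when $X=(X_1,\dots,X_n)$ is a centered Gaussian vector with nonsingular covariance matrix $\Sigma$, and we put $X_{\min}=\min_iX_i$. Reordering the coordinates does not change $X_{\min}$. Is the order the only information lost in passing from $\Sigma$ to the distribution of $X_{\min}$? We show that it is, for every $\Sigma$, when $n\le4$. No sign condition is imposed, and all coincidences among the parameters are allowed. For $n\ge5$ we prove only that finitely many candidates remain.

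Questions of this kind go back to Anderson and Ghurye [1] and to the theory of competing risks; see the survey [7]. Basu and Ghosh [2] settled the bivariate case. Dai and Mukherjea [3] studied a common correlation, and Davis and Mukherjea [4] three negatively correlated variables. Mulgund [8, Proposition C.2] showed that $\Sigma=I$ is identified in every dimension. The closest work is that of Restrepo, Marin and Solano [6], who treat $n=3$ with $\Sigma^{-1}\mathbf 1>0$. We borrow two of their ideas: splitting off the parameter $\mathbf 1^t\Sigma^{-1}\mathbf 1$, and cutting a figure into signed right-angled pieces. The new difficulty is that pieces from different faces of a tetrahedron can cancel or be regrouped.

Section 2 associates a simplex with $\Sigma$ and proves an independence lemma. Section 3 deduces the main theorem from a geometric statement, Lemma 3, whose proof occupies Section 4.

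## 2. Preliminaries

### 2.1. Square roots and simplices

For a simplex $K$ put $M_K=\max_{v\in K}\langle v,W\rangle$, where $W$ is a standard Gaussian vector. Write $\Sigma=NN^t$ and let $a_1,\dots,a_n$ be the rows of $N$. The point $p$ of their affine hull nearest to the origin has norm $1/\kappa$, where $\kappa^2=\mathbf 1^t\Sigma^{-1}\mathbf 1$. The points $v_i=a_i-p$ are the vertices of a simplex $K\subset p^\perp\cong\mathbb R^{n-1}$, and
$$\Sigma_{ij}=\kappa^{-2}+\langle v_i,v_j\rangle,\qquad -X_{\min}\overset{\mathcal D}=\kappa^{-1}Z+M_K,\tag{1}$$
with $Z$ standard normal and independent of $M_K$. The hypothesis of [6] says that the origin is interior to $K$.

*Congruent* will always mean related by an orthogonal linear map. The *radius* of a vertex $v$ is $|v|$, and a vertex of largest radius is a *top* vertex. The *label* $r_e$ of an edge $e=vw$ is the distance from the origin to its line. Put $\epsilon(v,e)=\operatorname{sgn}\langle v,v-w\rangle$, so that $e$ has length $|e|=\sum_{v\in e}\epsilon(v,e)\sqrt{|v|^2-r_e^2}$.

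### 2.2. Dilates of polyhedra

For a polyhedron $P$, possibly unbounded, let $g_P(t)$ be the standard Gaussian measure of $tP$, $t>0$. Regard a facet $F$ as a polyhedron in its hyperplane, with origin at the point nearest to $0$. If $\delta_F$ is the signed distance of that hyperplane and $\varphi$ is the normal density, then $g_P'(t)=\sum_F\delta_F\varphi(t\delta_F)g_F(t)$.

**Lemma 1.** *If a finite sum $\sum_jc_jg_{P_j}$ vanishes identically, then for every $\delta>0$,*
$$\sum_jc_j\sum_{F\subset P_j,\ |\delta_F|=\delta}\operatorname{sgn}(\delta_F)\,g_F=0.$$

*Proof.* For words $w$ in finitely many positive numbers $\lambda$, define $I_\emptyset=1$ and $I_{\lambda w}(t)=\int_0^te^{-\lambda s^2}I_w(s)\,ds$. By induction on dimension, each $g_P$ is a real linear combination of such functions. After differentiating the given relation, it therefore suffices to show that the $I_w$ are linearly independent over the field $\mathcal K$ generated by $t$ and the $e^{-\lambda t^2}$. The argument is standard, see [5]; its last step is Liouville's, whose theorem was already used in [2].

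Order words by length, then lexicographically. Take a relation $\sum f_wI_w=0$ whose largest word $w_0$ is minimal, with $f_{w_0}=1$. Its derivative is a smaller relation, so $f_w'+\sum_\lambda e^{-\lambda t^2}f_{\lambda w}=0$ for all $w$. Thus the coefficients of maximal length are constant. Deleting the first letter of $w_0$, we obtain $f\in\mathcal K$ with $f'=\sum c_\lambda e^{-\lambda t^2}\neq0$, and we may assume $f(\infty)=0$.

Every nonzero element of $\mathcal K$ has the form $R(t)e^{-\mu t^2}(1+u(t))$, with $R$ rational and $u,u'=O(e^{-\varepsilon t^2})$ at infinity. For $f$ this forces $\mu=\min\{\lambda:c_\lambda\ne0\}$ and $R'-2\mu tR=c_\mu$. A solution $R$ can have no pole, and cannot be a polynomial. ∎

Given a simplex, let $T^\pm=\{u:\langle v,u\rangle\le\pm1\text{ for all vertices }v\}$. Then $g_{T^\pm}(t)=\Pr(M_K\le\pm t)$. Let $T^\pm_v$ and $T_e^\pm$ be the parts where equality holds for $v$, or for both ends of $e$. The facet $T_v^\pm$ lies at signed distance $\pm1/|v|$. Within it, $T_e^\pm$ lies at signed distance $\pm\epsilon(v,e)\sqrt{r_e^{-2}-|v|^{-2}}$. Two applications of Lemma 1 show that the distribution of $M_K$ determines
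$$\sum_{|v|=\rho}g_{T_v^\pm}\quad\text{and}\quad\sum_{v\in e,\ |v|=\rho,\ r_e=r}\epsilon(v,e)\,g_{T_e^\pm}\qquad(\rho>r>0).\tag{2}$$

## 3. How does the distribution of $X_{\min}$ determine $\Sigma$?

### 3.1. Reducing the problem

**Lemma 2.** *The distribution of $X_{\min}$ determines $\kappa$ and the distribution of $M_K$.*

*Proof.* Cancel the smaller Gaussian factor in the characteristic functions of two representations (1). If the values of $\kappa$ differ, one of the variables $M_K$ retains an independent Gaussian summand, and so has a real analytic distribution function. We show that this is impossible.

Let $\sum x_iv_i=0$ with $\sum x_i=1$, and put $Y_i=\langle v_i,W\rangle$. Let $E_t$ be the event that $Y_i\le t$ whenever $x_i\ge0$ and $Y_i>t$ whenever $x_i<0$. The support of $Y$ is the hyperplane $\sum x_iy_i=0$, so $\Pr(E_t)$ vanishes for $t<0$ and is positive for $t>0$. By inclusion–exclusion, $\Pr(E_t)$ equals $\pm\Pr(M_K\le t)$ plus terms that omit some index with $x_i<0$. Those terms involve nonsingular Gaussian vectors and are analytic. Hence $\Pr(M_K\le t)$ is not. ∎

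**Lemma 3.** *If $K,K'\subset\mathbb R^3$ are tetrahedra and $M_K\overset{\mathcal D}=M_{K'}$, then $K$ and $K'$ are congruent.*

The proof is given in Section 4. Flat tetrahedra, and singular covariance matrices, have to be excluded.

**Example 4.** For four unit vectors $v_i$ in the plane, the distribution of $\max_i\langle v_i,W\rangle$ depends only on the multiset of angular gaps. It is thus the same for the directions $0^\circ,60^\circ,180^\circ,240^\circ$ and $0^\circ,60^\circ,120^\circ,240^\circ$. The first family has two antipodal pairs and the second has one.

### 3.2. The main theorem

**Theorem 5.** *Let $n\le4$, and let $X\sim\mathcal N(0,\Sigma)$ and $Y\sim\mathcal N(0,\Sigma_0)$ be nonsingular Gaussian vectors in $\mathbb R^n$. If $X_{\min}\overset{\mathcal D}=Y_{\min}$, then $\Sigma_0=P\Sigma P^t$ for a permutation matrix $P$.*

*Proof.* For $n=4$, combine Lemmas 2 and 3 with (1). For $n<4$, append to both vectors independent coordinates with a common variance larger than all the others. The permutation obtained in dimension four must preserve the set of new coordinates. ∎

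**Proposition 6.** *For every $n$, at most $n^{n^2}$ nonsingular $n\times n$ covariance matrices give the same distribution of $X_{\min}$.*

*Proof.* Apply (2) to the simplex with vertices $a_i$, for which all $g_{T_v^+}$ and $g_{T_e^+}$ are positive. The first sums give the set of radii. Multiplying the second by $\sqrt{\rho^2-r^2}$ and summing over $\rho$ gives $\sum_{r_e=r}|e|\,g_{T_e^+}$, hence the set of labels. Finally $\Sigma_{ij}=r^2\pm\sqrt{(\Sigma_{ii}-r^2)(\Sigma_{jj}-r^2)}$ for one of at most $\binom n2$ labels $r$. ∎

## 4. The flags of a tetrahedron

From now on $K,K'$ are as in Lemma 3. Primes refer to $K'$, braces denote multisets, and the letters $X,Y$ denote real numbers.

### 4.1. Decomposing the tetrahedron

A face $F$ with outer unit normal $\nu_F$ has *height* $h_F=\langle\nu_F,y\rangle$, $y\in F$, and *foot* $h_F\nu_F$. For an edge $e\subset F$, let $d(e,F)$ be the signed distance from the foot to the line of $e$, positive when the foot is on the side of $F$. Let $\epsilon(e,F)$ be its sign. Then $r_e^2=h_F^2+d(e,F)^2$. If $G$ is the other face at $e$ and $\phi_e$ is the angle between the two normals,
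$$d(e,F)\sin\phi_e=h_G-h_F\cos\phi_e,\qquad r_e^2\cos\phi_e=h_Fh_G-d(e,F)\,d(e,G).\tag{3}$$
In particular, $\epsilon(e,F)=\operatorname{sgn}h_F$ whenever $h_G/h_F\ge1$.

An edge is *balanced* if its ends have equal radii, and a *hinge* if its faces have equal heights. It is *radial* if its label is $0$, that is, if both faces have height $0$. The *rim* consists of the edges between a face of positive height and one of nonpositive height.

The *symbol* of an edge is the formal sum $[e]=\sum_{v\in e}\epsilon(v,e)\,[\,|v|,r_e]$. For almost every $\rho>r_e$, the number of points of $e$ of norm $\rho$ is the sum of the coefficients at radii above $\rho$.

A *flag* is a triple $v\in e\subset F$. Its *type* is $(|v|,r_e,h_F)$ and its *sign* is $\epsilon(v,e)\epsilon(e,F)$. The *count* at radius $\rho$ and height $h$ is the formal sum of $\text{sign}\cdot[r_e]$ over the flags with that radius and height.

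**Lemma 7.** *The following data are the same for $K$ and $K'$:*

*(a) the set of radii and the number of top vertices;*

*(b) all counts, and the parity of the number of flags of each type;*

*(c) the sum of the symbols of the rim edges;*

*(d) if the origin is not a vertex, the radial edge, if any, up to congruence, and its angle $\phi_e$;*

*(e) the integrals of radial functions over $K$, and over the union of the faces of each height; in particular, the set of heights.*

*Proof.* (a) For $v\ne0$, one of $g_{T_v^\pm}$ is positive. The origin is a vertex exactly when $M_K$ has an atom at $0$. For a top vertex, $g_{T^+_v}(t)\to1$ as $t\to\infty$. Now use (2).

(b), (c) For $r_e>0$, let $w_e(\tau)$ be the number of outer unit normals $\nu$ along $e$ with $\langle\nu,y\rangle=\tau$ on $e$. It equals the number of points of norm $1/|\tau|$ in $T_e^{\operatorname{sgn}\tau}$. By (2) and uniqueness of Laplace transforms, the step function $\sum\epsilon(v,e)w_e$, summed over $|v|=\rho$ and $r_e=r$, is determined.

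The normals form an arc shorter than $\pi$. By (3), the jump of $w_e$ at $h$, for $|h|<r_e$, is the sum of $\epsilon(e,F)$ over the faces $F\supset e$ of height $h$. This gives the counts. Also $w_e(0+)$ is $1$ on the rim and $0$ elsewhere, which gives (c).

The function $w_e$ is odd exactly between the two heights at $e$. This gives the parities for $\rho>r>0$. Those for $\rho=r>0$, and then for $r=0$, follow because the number of flags with given $(r,h)$, or given $(\rho,h)$, is even.

(d) There is at most one radial edge. If $T_v^\pm$ is nonempty, $2\pi g_{T_v^\pm}(0+)$ is the angle of the section of the normal cone at $v$ by $v^\perp$. The two limits therefore differ only when $v$ lies on a radial edge $e$, and then their difference is $\epsilon(v,e)\phi_e$. So $\phi_e[e]$ is determined, and it determines both factors.

(e) As in [6], a face is the signed sum, over its flags, of the right triangles spanned by the foot, its projection on the line of $e$, and $v$. Each triangle is determined up to congruence by the type of the flag. Likewise $K$ is the signed sum of the cones from the origin over its faces. ∎

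By (a), the multisets of radii agree, except possibly when there are three distinct radii and a unique top vertex. By (e) and the Dirichlet representation of a uniform point of $K$, the moments
$$E\Big|\sum\xi_iv_i\Big|^{2k},\qquad \xi_i\text{ independent standard exponentials},\tag{4}$$
agree. For $k=1$ this moment is $\sum|v_i|^2+|\sum v_i|^2$.

### 4.2. Some properties of flags

A *corner* is a pair $v\in F$. It is *null* if $v$ is the foot of $F$. In a face of height $h$ without null corners, an edge subtends at the foot the angle
$$\sum_{v\in e}\epsilon(v,e)\,\theta_{|v|}(r_e),\qquad\theta_\rho(r)=\arccos\sqrt{\frac{r^2-h^2}{\rho^2-h^2}}.$$
The three oriented angles add up to $0$ modulo $2\pi$. We call this *closure*.

**Lemma 8.** *(a) Two flags of the same type that differ in only one entry have the same sign.*

*(b) The types and signs of the two flags of a non-null corner determine its angle. If the two labels are equal, the common sign is nonzero. If in addition $\epsilon(v,e_1)=1$ and $\epsilon(v,e_2)=-1$, then $\epsilon(e_1,F)=-1$.*

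*(c) Let a face without null corners have radii $X,X,Y$, with $X\ne Y$. Suppose that its balanced edge has label $x$, that the other two have label $r$, and that the signs of these two at radius $X$ add up to $0$. Then $\theta_X(x)=\theta_Y(r)$, and $x-r$ has the sign of $X-Y$.*

*Proof.* At a non-null corner, let $\psi_i$ be the angle from $e_i$ to the ray towards the foot, measured towards the inside of $F$. Its cosine and sine have signs $\epsilon(v,e_i)$ and $\epsilon(e_i,F)$, and $\sin^2\psi_i=(r_{e_i}^2-h^2)/(|v|^2-h^2)$. So type and sign determine $\psi_i$ modulo $\pi$. The angle of the corner lies in $(0,\pi)$ and equals $\psi_1+\psi_2$ modulo $2\pi$.

With equal labels, opposite or zero signs would make this angle a multiple of $\pi$. In the last situation of (b) the angle is $2\psi_1+\pi$ with $|\psi_1|<\pi/2$, so $\psi_1<0$. This proves (b), and (a) for flags that differ in the edge, since both signs vanish at a null corner. The rest of (a) holds because $\epsilon(v,e)=1$ on a balanced edge and $\epsilon(e,F)=\operatorname{sgn}h_F$ on a hinge.

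In (c), the two edges together subtend $\pm2\theta_Y(r)$, and $0<\theta_Y(r)<\pi/2$ by (b). Apply closure. ∎

A face is *single* if its height occurs exactly once in each of $K$ and $K'$. A vertex $v\neq0$ is *single* if the same holds for its radius. Either has three corners, at most one of them null. The *level* of a corner is its radius in the case of a face, and its height in the case of a vertex.

**Lemma 9.** *Suppose that a single face or vertex has the same set of levels in $K$ and $K'$. Then either its corners can be matched so that types and signs of flags agree, or it is* exceptional*: the levels are $X,X,Y$ in $K$ and $X,Y,Y$ in $K'$.*

*In the exceptional case let $x,y'$ be the labels of the edges joining corners of equal level, and $r_1,r_2$ and $r_1',r_2'$ the other labels. One of the following holds.*

*(P) $\{r_1,r_2\}=\{r_1',r_2'\}$, and the flags of the edges $x,y'$ have sign $0$.*

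*(T) $r_1=r_2=y'\neq x=r_1'=r_2'$, and the signs of $r_1,r_2$ at level $X$ add up to $0$.*

*For a single face the sets of levels always agree, and if it is not exceptional the two faces are congruent.*

*Proof.* We use Lemma 7(b) and Lemma 8 throughout. Suppose that a level carries one corner. Distinct labels are then read from the parities, and their signs from the count. Equal labels give the count $\pm2[r]$, unless the corner is null. So the corner is determined.

A level with two corners has count
$$2\eta[x]+\eta_1[r_1]+\eta_2[r_2],\qquad \eta_i=\eta\ \text{ if }r_i=x.\tag{5}$$
If it carries two corners in both tetrahedra, the third corner gives $r_1,r_2$. The sign of the coefficient of $[r_i]$ gives $\eta_i$, or $\{\eta_1,\eta_2\}$ if $r_1=r_2$. Then $\eta[x]$ is known, and only one label $x$ is compatible with $\eta=0$. At a level with three corners nothing cancels, and the same conclusion holds.

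In the exceptional case, parity gives $\{r_1,r_2\}=\{r_1',r_2'\}$ or $r_1=r_2\ne r_1'=r_2'$. Comparing (5) with the one corner of $K'$ at level $X$, and arguing symmetrically at level $Y$, gives (P) or (T) respectively.

Call a level *invisible* if its count and all its parities vanish. The visible levels agree. An invisible level either is a null corner, or has the form (5) with $\eta=0$, $r_1=r_2$ and $\eta_1=-\eta_2$. In a face the second possibility would make two angles add up to a multiple of $\pi$. A null corner of a face is detected by Lemma 7(e), since the density of the face at its foot then lies in $(0,\frac12)$. So the levels of single faces agree. Matched faces have the same angles, area and radii, and hence are congruent. ∎

Three consequences will be used.

- **(E1)** A face can be exceptional only if both tetrahedra have radii $X,X,Y,Y$, or if it is opposite a unique top vertex. This follows from Lemma 7(a).
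- **(E2)** A single face is not exceptional if the sum of the symbols of its edges agrees in $K$ and $K'$. Indeed, that sum gives the number of its vertices of largest radius.
- **(E3)** In an exceptional face, the label of the balanced edge differs from the other two labels.

**Lemma 10.** *Let both tetrahedra have radii $X,X,Y,Y$, $X\ne Y$. If a face with radii $X,X,Y$ and a face with radii $X,Y,Y$ of $K$ are congruent to faces of $K'$, then $K$ and $K'$ are congruent.*

*Proof.* The balanced edges agree. Let $M$ be the $2\times2$ matrix of inner products between vertices of radius $X$ and of radius $Y$, where $M_{11}$ belongs to the edge shared by the two faces. By (4) with $k=1$, the sum of the entries agrees. Since $E\xi_i\xi_j=1+\delta_{ij}$, the case $k=2$ shows that the total of the squares of the entries, row sums and column sums agrees.

If $M_{11}=M'_{11}$, then $M=M'$. Otherwise
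$$M=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix},\qquad M'=\begin{pmatrix}\beta&\alpha\\\alpha&\gamma'\end{pmatrix},\qquad\alpha\ne\beta,$$
with $\beta+\gamma=\alpha+\gamma'$ and $\beta^2+\gamma^2=\alpha^2+\gamma'^2$. Thus $\gamma=\alpha$ and $\gamma'=\beta$, and the matrices differ by an exchange of columns. ∎

### 4.3. Tetrahedra with a common hinge

In this subsection the origin is not a vertex.

**Lemma 11.** *Suppose that exactly two faces $PQR$, $PQT$ have height $h$, and likewise in $K'$. Suppose that the hinges are congruent and have the same dihedral angle; the latter follows from the former if $h\ne0$. Then $K$ and $K'$ are congruent in each of these cases:*

*(i) $|P|=|Q|$;*

*(ii) $P$ is single, and $PRT$, $QRT$ have the same nonzero heights as their counterparts;*

*(iii) the radii are $A,A,C,C$ with $A<C$, the hinge is not balanced, and the two faces are bounded by the rim or have all $\epsilon(e,F)=1$, in both tetrahedra.*

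*Proof.* An orthogonal map makes the hinges and their wedges coincide. Reflection in the bisecting plane of the wedge fixes the origin. Let $y_1,y_2$ be the distances of $R,T$ from the line $PQ$. Area gives $y_1+y_2$ and volume gives $y_1y_2$, so $\{y_1,y_2\}$ agrees.

(i) Reflect so that $y_i=y_i'$. Let $z_1,z_2$ be the coordinates of $R,T$ along the hinge, measured from its midpoint. The multisets of radii agree, which gives $z_1^2+z_2^2$. The second moment of $K$ then gives $(z_1+z_2)^2$, and that of the two faces gives $y_1z_1^2+y_2z_2^2$. These determine $(z_1,z_2)$ up to a common sign and, if $y_1=y_2$, an exchange. Both operations are congruences.

(ii) Let $\lambda_i,\mu_i$ be the cotangents of the angles of the two faces at $P$ and $Q$. Lemma 9 at $P$ gives $\{\lambda_1,\lambda_2\}$. Since $\lambda_i+\mu_i=|PQ|/y_i$, we also know $\mu_1+\mu_2$.

Use oblique coordinates $(z,u_1,u_2)$, along the hinge and perpendicular to it in each face. The plane $QRT$ is $z-z_Q=\mu_1u_1+\mu_2u_2$, and the origin is $(0,u,u)$. The height of this plane therefore has absolute value
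$$|z_Q+u(\mu_1+\mu_2)|\,\big(1+c_1(\mu_1+\mu_2)^2+c_2(\mu_1-\mu_2)^2\big)^{-1/2},$$
where $c_1,c_2>0$ depend only on the wedge. We thus know the absolute values of $\lambda_1-\lambda_2$, of $\mu_1-\mu_2$, and of their sum. This determines both differences up to a common sign, which is the reflection.

(iii) Attach the sign $\epsilon(e,F)$ to the label of each of the other four edges of the two faces. The sum of their symbols, with these signed labels, agrees by Lemma 7(b),(c). Let $c,p$ be the signed labels in the face with radii $A,C,C$, and $\alpha,q$ those in the other face, where $c,\alpha$ belong to the balanced edges. Then
$$2[c]+[p]+[q]\qquad\text{and}\qquad2[\alpha]+\eta_p[p]+\eta_q[q]$$
agree. Here $\eta_p,\eta_q$ are the values of $\epsilon(v,e)$ at radius $A$, and $\eta_q=1$ if $q=\alpha$.

If $c=c'$, closure shows that the first faces coincide. Then $q=q'$, the coefficient of $[\alpha]$ gives $\alpha=\alpha'$, and the second faces coincide. If $\alpha=\alpha'$, the second faces coincide, and $c=c'$ follows.

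Otherwise the first expression gives $p=q=c'$ and $p'=q'=c$. The second gives $\alpha=c$, $\alpha'=c'$, and all four $\eta$'s equal to $1$. Closure in the two faces now yields $\theta_A(r)=\theta_C(r)$ for the label $r$ of $c$, so $r=|h|$. The same holds for $c'$, contradicting $c\ne c'$. ∎

**Lemma 12.** *(a) $K$ and $K'$ have equally many faces of positive, zero and negative height.*

*(b) Let $h\ne0$ be the height of exactly two faces in each tetrahedron, and let them be bounded by the rim. The hinges are congruent if one of them has two top ends, or if each has exactly one top end and there are at most two top vertices. A unique top vertex lies on both hinges or on neither.*

*Proof.* Suppose that the faces of height $h\neq0$, one or two in number, are bounded by the rim. Call a rim edge *opposite* if $\epsilon(e,F)=-\operatorname{sgn}h$ in its face of height $h$. Subtracting the signed sum of symbols at height $h$, times $\operatorname{sgn}h$, from the rim sum shows that
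$$\Gamma=\sum_{e\text{ opposite}}[e]-[e_0]$$
agrees in $K$ and $K'$. Here $e_0=PQ$ is the hinge, with label $r_0>|h|$ and $|P|\ge|Q|$; the term is absent if there is one face. By Lemma 8, an opposite edge $e$ of label $r_0$ meets the hinge at a vertex $v$ with
$$\epsilon(v,e)=-\epsilon(v,e_0)\ne0.\tag{6}$$

Call the hinge *hidden* if the part of $\Gamma$ with label $r_0$ is a sum of symbols of segments. Then almost every sphere meets the opposite edges of label $r_0$ at least as often as it meets $e_0$. Spheres of radius just above $r_0$, together with (6), force $\epsilon(Q,e_0)=-1$. Spheres of radius just below $|P|$ then force an opposite edge $QR$ of label $r_0$ with $|R|\ge|P|>|Q|$.

(a) The number of zero heights agrees by Lemma 7(d),(e), and so does the property that all heights are positive. One positive face against three is impossible: there would be only two heights, and a face has smaller area than the other three together. The remaining possibility is that, at some height $h\ne0$, the rim bounds two faces of $K$ and one face $B$ of $K'$.

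The hinge is then hidden. By Lemma 8(b) at $Q$, opposite means negative. Subtracting $\Gamma$ from the rim sum shows that $B$ has a positive edge of label $r_0$. Since its area $\frac12\sum d(e,B)|e|$ is positive, it has at most one negative edge of that label. So the part of $\Gamma$ with label $r_0$ is the symbol of one segment.

The edge $QR$ already contributes two points at radii in $(r_0,|Q|)$, so $QT$ does not occur in that part. No points remain at radii in $(|Q|,|P|)$. Hence the segment has both ends at radius $|Q|$, and $|R|=|P|$. A sphere of radius just below $|P|$ now meets the boundary of $B$ at most twice, but meets $PR\cup QR$ three times. This contradicts Lemma 7(c).

(b) By (6), no opposite edge of label $r_0$ starts at a top end of the hinge. At the top radius only a hinge contributes negatively to $\Gamma$. This proves the assertions about two top ends and about a unique top vertex.

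Now let $P,P'$ be the only top ends. Suppose $r_0=r_0'$, and let $k$ be the number of opposite edges of that label. If $\epsilon(Q,e_0)\ne0$, the coefficient of $[\,|Q|,r_0]$ in $\Gamma$ has sign $-\epsilon(Q,e_0)$ and absolute value at least $k+1$. So $|Q'|\ne|Q|$ would give $k'>k$, and then, by (6) and symmetry, $k>k'$. Hence the radii and signs agree. If both signs vanish, then $|Q|=r_0=|Q'|$.

Suppose $r_0\ne r_0'$. Both hinges are hidden, and the top vertices are $P,R$. By Lemma 8(c), the label $c$ of $PR$ satisfies $\theta_{|P|}(c)=\theta_{|Q|}(r_0)$ and $c>r_0$, and likewise in $K'$. At label $r_0$, the coefficient of $\Gamma$ is $0$ at the top radius and at least $2$ at radius $|Q|$. In $K'$ only the edge $Q'T'$ can account for this. So $|Q'|=|Q|$, and therefore $c\ne c'$. At the top radius the rim sum gives $\{c,c,r_0,r_{PT}\}=\{c',c',r_0',r_{P'T'}\}$. Hence $c>r_0=c'>r_0'=c$, a contradiction. ∎

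### 4.4. Tetrahedra with a common face

In this subsection there is no radial edge.

**Lemma 13.** *If the radii are not all equal and some single face is not exceptional, then $K$ and $K'$ are congruent.*

*Proof.* We may assume that the face is a common base $B=P_1P_2P_3$, with the apexes $D\ne D'$ on the same side. By equality of volumes, $D-D'$ is parallel to $B$.

Suppose $|D|=|D'|$. The linear reflection $\sigma$ exchanging $D$ and $D'$ preserves the plane of $B$ and fixes its foot. By (4) with $k=1$, it also fixes the centroid of $B$. It suffices to show $\sigma B=B$, and this holds in two situations:

- **(S1)** $B$ has an axis of symmetry through its foot, and the foot is not the centroid.
- **(S2)** $D-D'$ is parallel to a balanced edge $e$ of $B$. By (3), this happens if the lateral faces at $e$ have the same height and the same $\epsilon(e,F)$.

**Case I: $B$ contains a single vertex $P$.** If the multisets of radii differ, the unique top vertex lies in $B$, and we take it as $P$. Let $e_1,e_2$ be the base edges at $P$. We first consider invisible lateral levels at $P$, in either tetrahedron.

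Suppose that $K$ has an invisible level with two corners. Then $r_{e_1}=r_{e_2}$ and $PD\perp P$. No lateral level of $K'$ is visible, so also $PD'\perp P$. Thus $P$ is not a top vertex, $|D|=|D'|$, and $\sigma P=P$. The point $P$ is not the foot of $B$, as otherwise all three corners would be null. The median from $P$ therefore contains the foot and bisects the angle, so $\sigma B=B$.

Suppose that the lateral corner of $K$ at $e_1$ is null. Then $e_1\perp P$, $e_2\not\perp P$, and the other lateral level is visible. If $K'$ had two corners at that level, then $PD'\not\perp P$, and comparison of (5) with the one corner of $K$ would fail. So the other lateral corner of $K'$ is null. It contains $e_1$, lies in the same plane as that of $K$, and has the same height.

We may therefore apply Lemma 9. Since $B$ is single, the corners at $P$ match. The trihedral angles are isometric, by their three face angles or, if one corner is null, by two face angles and the included dihedral angle given by (3). The isometry $g$ preserves the three heights, so it fixes the origin. It preserves the corner of $B$, and equality of volumes gives $gD=D'$. Thus $g=\sigma$ exchanges the two base rays. Again the median is a bisector, and $\sigma B=B$.

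Outside Case I we have $|D|=|D'|=Y$, and $B$ has radii $X,X,X$ or $X,X,Y$, with $X\ne Y$. The lateral heights follow one of three patterns.

1. Some lateral face is single.
2. All lateral heights equal $a\ne0$. By (S2), we may assume that a balanced base edge, of label $x$, has opposite nonzero signs in its lateral faces in $K$ and $K'$. This creates a difference of $4$ in the signed number of flags of type $(X,x,a)$. By Lemma 8(a), lateral edges through its ends can only increase the difference, so other edges must compensate.
3. The heights are $a,a,b$ in $K$ and $a,b,b$ in $K'$. By Lemma 12(a) and symmetry we may assume $b/a>1$. We multiply all signs by $\operatorname{sgn}a$, so that lateral edges have $\epsilon(e,F)=1$ in faces of height $a$.

**Case II: $B$ has radii $X,X,X$.** If $B$ is isosceles but not equilateral, (S1) applies. So assume that it is scalene or equilateral.

*Pattern 1.* The single lateral faces are congruent. After a symmetry of $B$ they stand on the same edge, and (S2) applies.

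*Pattern 2.* Let $B$ be equilateral. If the signs of its edges in the lateral faces are not all equal, rotate $K'$ so that (S2) applies. If they are all equal, both apexes lie on the axis of $B$ and coincide.

Let $B$ be scalene. Only the opposite lateral edge can compensate. So for every $k$ the edges $DP_k$ and $D'P_k$ have equal labels and opposite nonzero signs at $P_k$. Hence $Y>X$, and their lengths satisfy $l_kl_k'=Y^2-X^2$ and $l_k\ne l_k'$. The angles at $D$ and $D'$ agree by Lemma 8(b). The triangles $DP_iP_j$ and $D'P_jP_i$ are thus similar, with a common third side. So $l_i=l_j'$ for all $i\neq j$, whence $l_1=l_1'$, a contradiction.

*Pattern 3.* Let the faces of height $a$ in $K$ be $DP_3P_k$, $k=1,2$. Let $s_k$ be the label of $DP_k$, and $x_k$ that of $P_3P_k$. The vertex $D$ is exceptional. Both (P) and (T) show that some lateral edge has $\epsilon(D,e)\ne1$, so $X>Y$. The count at $(X,a)$ reduces to
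$$[s]+\epsilon_1[x_1]+\epsilon_2[x_2]=\epsilon'[x'],$$
where $x'$ is the label of a base edge, $s=s_3$ under (P), and $s=s_1=s_2$ under (T). If $x_k=s$, then $\epsilon_k=1$ by Lemma 8(a), and the coefficient of $[s]$ is too large. Hence $x'=s\ne x_1=x_2$. So $B$ is neither scalene nor equilateral, a contradiction.

**Case III: $|P_1|=|P_2|=X$ and $|P_3|=Y$.** Put $G_0=DP_1P_2$ and $G_i=DP_3P_i$. Let $x,y,r_i,s_i$ be the labels of $P_1P_2$, $DP_3$, $P_3P_i$, $DP_i$. Below, $\{i,j\}=\{1,2\}$.

*Pattern 1.* If $G_0$ is single and corresponds to $G_0'$, use (S2). If one of $G_1,G_2$ is single and corresponds to one of $G_1',G_2'$, use Lemma 10. Otherwise we may assume that $G_0$ is exceptional and corresponds to $G_j'$, while $G_1,G_2,G_0',G_i'$ have one height $a\ne0$. The flags at $(Y,a)$ have labels
$$y,y,y,y,r_1,r_2,s_1,s_2\ \text{ in }K,\qquad s_i',s_i',y',y',r_i,s_j'\ \text{ in }K'.$$
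In $K$, all flags with label $y$ have the same nonzero sign. So $y$ must occur at least as often in the second list. This fails under (T), where $s_1=s_2=y'$ and $s_j'=r_j$.

Under (P), where $\{s_1,s_2\}=\{r_j,s_j'\}$, it forces $y=y'$. Then $D-D'$ is orthogonal to $P_3$, and hence to $P_1+P_2$. By (P), the midpoint of $P_1P_2$ is the foot of $G_0$, so it is not the foot of $B$. Thus $D-D'$ is parallel to $P_1P_2$, and (S2) applies.

*Pattern 2.* Compensation requires $r_1=r_2=x$. Lemma 8 at the three corners of $B$ then gives $|P_3P_1|=|P_3P_2|$. The foot is equidistant from the three sides. If it were the centroid, $B$ would be equilateral and $X=Y$. So (S1) applies.

*Pattern 3.* The two faces of equal height cannot be $G_1,G_2$. They would give at least four flags of label $y$ and equal nonzero sign at radius $Y$. The one face matching them would have all labels $y$, and none of the $r_k,s_k$ would equal $y$. Its corner at radius $X$ would then be unmatched. The same argument applies in $K'$.

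So we may assume that $G_0,G_1,G_j'$ have height $a$, and $G_2,G_0',G_i'$ have height $b$. The count at $(X,a)$ is
$$2\eta_1[s_1]+\eta_2[s_2]+2\eta[x]+\zeta[r_1]=\eta'[s_j']+\zeta'[r_j],\tag{7}$$
where $\eta\ne0$ because $x\ge|b|$, and $\eta_k=\eta$ if $s_k=x$. If $X>Y$, then $\eta_1=\eta_2=1$ and at least four flags survive on the left, which is impossible. So $Y>X$, and the count at $(Y,a)$ is
$$2[s_1]+[s_2]+2[y]+\epsilon[r_1]=2[y']+[s_j']+\epsilon'[r_j].$$
Adding coefficients gives $\epsilon=-1$ and $\epsilon'=1$. Hence $r_1\ne y$ by Lemma 8(a), and $r_1\in\{s_1,s_2\}$. If $r_1=s_1$, then $\zeta=\eta_1\ne0$, and again four flags survive in (7).

Thus $r_1=s_2\ne s_1$, $s_j'=r_j$ and $\{s_1,y\}=\{y',r_j\}$. The coefficient of $[x]$ in (7) now gives $r_j=x\ne s_1$. So $y=x$, $r_1\ne x$ and $j=2$. Consequently $K'$ has at least three flags of type $(X,x,b)$, all with the same nonzero sign. But $K$ has only one corner at $(X,b)$, a contradiction. ∎

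**Lemma 14.** *If all radii are equal, then $K$ and $K'$ are congruent.*

*Proof.* Each foot is a circumcenter, and $d(e,F)$ is the circumradius times the cosine of the angle opposite $e$. List the angles of the $k$ faces of a given height, and delete supplementary pairs, say $j$ of them, until none is left. The count gives the remaining non-right angles. Whether a right angle remains is also determined, because the sum is a multiple of $\pi$. The reduced list has $3k-2j$ entries and sum $(k-j)\pi$, so $k$ and $j$ agree.

Suppose $k=3$, and take the fourth face as a common base. Adding the coefficients of the count shows that the three signs $\epsilon(e,F)$ of the base edges in the lateral faces have the same sum in $K$ and $K'$. They cannot all be nonzero and reversed, so (S2) applies.

For other $k$, we claim that the faces agree up to congruence. This is clear for $k=1$. For $k=4$, the two angles opposite each edge are equal and acute. The angle sums then show that the four faces are congruent, so the list determines them. For $k=2$, the angles opposite the hinge have a common value $\alpha$. If $j=0$, each triangle of $K'$ shares two angles with one of $K$. Otherwise the reduced list is $\alpha,\alpha,\gamma_1,\gamma_2$, and every such reading of it gives the triangles with angles $(\alpha,\gamma_1)$ and $(\alpha,\gamma_2)$.

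Thus the multisets of faces, and hence of edge lengths, agree. Take two faces of $K$ and their copies in $K'$. Suppose first that their shared edges have equal length. The other two faces are $(e,x,z),(e,y,w)$ in $K$. In $K'$ they are either arranged in the same way, or are $(e,x,w),(e,y,z)$. The latter forces $x=y$ or $z=w$, so we have congruence in both cases.

Suppose that the shared edges have lengths $a\ne b$. The two faces are $(a,b,c)$ and $(a,b,d)$, and the sixth edge is $a$ in $K$ and $b$ in $K'$. The pairs of opposite edges of $K$ are $(a,a),(b,b),(c,d)$. Indeed, otherwise $c,d\ne b$ and $K$ has a face $(a,b,b)$, which $K'$ cannot have. By symmetry $K'$ has the same opposite pairs, and these determine the tetrahedron. ∎

### 4.5. Recovering the tetrahedron

*Proof of Lemma 3.* If the origin is a vertex, the opposite face is bounded by the rim. By (E2) and Lemma 9 it is determined, and so is $K$. Otherwise we distinguish three cases.

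**Case I: there is a radial edge $PQ$.** By Lemma 7(d), the standing hypothesis of Lemma 11 holds with $h=0$. If $|P|=|Q|$, use part (i). If an end is single, use part (ii): the other two heights agree as a multiset, and if they differ, Lemma 9 identifies the face containing that end.

Assume that neither applies. If the multisets of radii differ, the unique top vertex lies on the opposite edge $RT$. The faces at $RT$ either are single, and not exceptional by (E1), or have equal heights, so that Lemma 12(b) applies. Either way the radii of $R,T$ agree, a contradiction.

Hence the radii are $A,A,C,C$. If both faces at $RT$ have positive height, use Lemma 11(iii). Otherwise the positive one is not exceptional, by (E2). The other then has the same radii in both tetrahedra, and Lemma 10 applies.

In the remaining cases there is no radial edge. By Lemmas 13 and 14, we may assume that the radii are not all equal and that **every single face is exceptional**.

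**Case II: the origin is not interior.** By Lemma 12(a) and (E2), each tetrahedron has exactly two faces of positive height. So the multisets of heights agree, and there are zero, two or four single faces. If there are any, (E1) shows that the radii are $A,A,C,C$ with $A<C$.

Suppose that there are four. Let $\alpha,c$ be the labels of the balanced edges of radii $A,C$. The two faces with radii $A,A,C$ both satisfy (P) or both satisfy (T), according as $\alpha=c'$ or not. Under (P) they would have the same nonzero foot, which is impossible. Under (T), all unbalanced edges have label $c'$ in $K$ and $\alpha$ in $K'$, and $\alpha<c'$ by Lemma 8(c). Exchanging $K$ and $K'$ gives $c'=\alpha'<c=\alpha$, a contradiction.

So some height $h\ne0$ belongs to two faces bounded by the rim. If a hinge of either tetrahedron has two top ends, use Lemmas 12(b) and 11(i). Otherwise there are at most two top vertices, and $h$ can be chosen so that both hinges have exactly one top end. With two single faces, this holds because a hinge with radii $A,A$ would correspond to one with radii $C,C$. With none, the two hinges of each tetrahedron cover its vertices, and we use the last assertion of Lemma 12(b).

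The hinges are now congruent by Lemma 12(b). If the radii are $A,A,C,C$, apply Lemma 11(iii). If not, there are no single faces and one end of the hinge is single, so Lemma 11(ii) applies.

**Case III: the origin is interior.** The polar tetrahedron satisfies $\Pr(M_{K^\circ}\le t)=g_K(t)$. By Lemma 7(e), we may replace $K,K'$ by their polars, which exchanges radii with reciprocal heights. In particular the number of *nearest* faces, those of least height, agrees. On these faces all $\epsilon(e,F)=1$, so the counts give the sum of the symbols of their edges.

By (E2) there are at least two nearest faces, and by polarity at least two top vertices. If two heights each occur twice, pass to the polars, whose radii are $A,A,C,C$. If all heights are equal, apply Lemma 14 to the polars. Otherwise there is a single face, and (E1) applies. We may thus assume that the vertices are $A_1,A_2,C_1,C_2$, with radii $A<C$.

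The number of top corners on nearest faces agrees. With three nearest faces, the fourth would therefore not be exceptional. So there are two, and their hinge has the same end radii in $K$ and $K'$. By Lemma 11(i),(iii), we may assume that the hinges are not congruent.

Let $\alpha,c$ be the labels of $A_1A_2$ and $C_1C_2$. Identify an edge $A_iC_j$, up to congruence, with the angle it subtends at the foot in a plane of least height. For a label $r\le A$ there are two such angles,
$$L_r=\theta_C(r)+\theta_A(r),\qquad S_r=\theta_C(r)-\theta_A(r),\qquad L_r+S_r<\pi,$$
and they coincide only for $r=A$. Write $H=L_A=S_A$. The symbols of distinct such edges are linearly independent. Both as angles and as symbols, $A_1A_2=L_\alpha-S_\alpha$, and $C_1C_2=L_c+S_c$ if $c\le A$. Any two edges of a nearest face together subtend more than $\pi$.

If the hinge is $A_1A_2$, the count at radius $C$ gives the labels of the four unbalanced edges. The coefficient of $[\alpha]$ at radius $A$ then gives $\alpha=\alpha'$, contrary to assumption. If the hinge is $C_1C_2$, then $c\ne c'$, and all unbalanced edges have label $c'$ in $K$ and $c$ in $K'$. By the angle bound they are $L_{c'}\neq H$ and $L_c\neq H$. The counts at radius $A$ are then $4[c']\ne4[c]$, a contradiction.

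So let the hinge be $m=A_1C_1$, with $m\ne m'$, and put $p=A_1C_2$ and $q=A_2C_1$. We have $m+p>\pi$ and $m+q>\pi$, and $m,q\ne S_\alpha$ by Lemma 8(a). Closure reads
$$m+p+2\theta_C(c)=m+q+2\theta_A(\alpha)=2\pi.$$
Equality of the sums of symbols becomes
$$\{m,m,p,q,L_c,S_c,L_\alpha,S_{\alpha'}\}=\{m',m',p',q',L_{c'},S_{c'},L_{\alpha'},S_\alpha\}.\tag{8}$$
If $c=c'$, the terms in $c,c'$ are to be omitted. If $c\ne c'$, both are at most $A$, since no other edge can have a larger label.

*Suppose $c=c'$.* If $\alpha=\alpha'$, then $p=q=m'$ and $p'=q'=m$, and Lemma 10 applies. Otherwise $p=S_\alpha$ and $p'=S_{\alpha'}$, and (8) gives $q=m'$ and $q'=m$. Closure then gives $\alpha=\alpha'$, a contradiction.

*Suppose $c\ne c'$ and $\alpha=\alpha'$.* We may assume $c'\ne A$. The angle bound forces $\{p,q\}=\{L_{c'},S_{c'}\}$. Then (8) gives $m'=H$ and $q'=m$. Closure gives $q=H$, contradicting $c'\ne A$.

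*Suppose $c\ne c'$ and $\alpha\ne\alpha'$.* By (8), $c=\alpha$ or $p=S_\alpha$, and likewise in $K'$.

If $c=\alpha$ and $c'=\alpha'$, closure gives $q-p=2S_c>0$ and $q'-p'=2S_{c'}>0$. Parity in (8) gives $\{p,q\}=\{p',q'\}$, so $c=c'$, a contradiction.

If $p=S_\alpha$ and $p'=S_{\alpha'}$, then $\{L_{c'},S_{c'}\}\subset\{m,m,q,L_\alpha\}$. Since $m,q\ne S_\alpha$ and $m+q>\pi$, we get $m=H$. Likewise $m'=H$, again a contradiction.

Up to symmetry, there remains $p=S_\alpha$, $c\ne\alpha$ and $c'=\alpha'$. Now (8) gives
$$m=L_{c'},\qquad\{q,L_\alpha,L_c,S_c\}=\{m',m',p',q'\}.\tag{9}$$
By (E3), the face $A_1A_2C_2$ is not exceptional, so it is not single. Hence the two other faces have a common height $b$, with hinge $k=A_2C_2$. The signed sum of symbols at height $b$ is
$$2k+\epsilon_pp+\epsilon_qq+\epsilon_c(L_c+S_c)+\epsilon_\alpha(L_\alpha-S_\alpha).\tag{10}$$
Lemma 8 at $A_1$ gives $\epsilon_p=-\epsilon_\alpha\ne0$, and at $C_2$ it gives $\epsilon_p=1$ if $k=S_\alpha$. So $S_\alpha$ has a nonzero coefficient in (10). By (9), only the hinge can supply it in $K'$, and thus $k'=S_\alpha$. The angle bound leaves two readings of (9).

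In the first, $c=A$ and $m'=H$. Since $A>\alpha\ge b$, we have $\epsilon_c\ne0$. By Lemma 8(a), neither $k$ nor $q$ can cancel the term $2\epsilon_cH$ in (10). In $K'$, however, $c'<A$ and $k',p',q'\ne H$. So this reading is impossible.

In the second, $\{p',q'\}=\{L_c,S_c\}$ and $m'=L_\alpha$. From $L_{c'}+S_\alpha=m+p>\pi$ we get $L_{c'}>L_\alpha$, that is, $c'<\alpha$. From $m'+S_c>\pi$ we get $L_\alpha>L_c\ge q'$. The edges $k'=S_\alpha$ and $q'$ therefore have total length less than
$$2\sqrt{C^2-\alpha^2}<2\sqrt{C^2-c'^2}=|C_1'C_2'|.$$
This violates the triangle inequality in the face $A_2'C_1'C_2'$, and the proof is complete. ∎
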